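\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonconvex Nonsmooth Regularization for Low-Rank Matrix Completion: No Spurious Critical Points up to a Cube-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low-rank recovery by minimizing the nuclear norm plus a concave penalty $\beta\sum_i\alpha\sigma_i/(1+\alpha\sigma_i)$ of the singular values. Cui and Fan proved that the global minimizer is exact when $\alpha\beta\le1/20$ and a restricted isometry property (RIP) holds. Entry sampling does not have this property. We prove exact recovery from randomly sampled entries, for every critical point and for all $\alpha,\beta$. For a $\mu$-incoherent $n\times n$ matrix of rank $r$ and condition number $\chi$, it suffices to observe $O((1+\alpha\beta)^3\chi\mu rn\log^4n)$ entries. In the parameter range of Cui and Fan, the factor $\chi$ is not needed. No rank constraint, entrywise bound or incoherence penalty is added to the model. The exponent $3$ cannot be lowered: in a sparse regime with $d$ observations per row, spurious local minimizers occur for a rank-one matrix once $\alpha\beta\ge84d^{1/3}$.
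\end{abstract}

\section{Introduction}

Compressed sensing (CS) asks for a sparse vector, and matrix completion (MC) for a low-rank matrix, that agrees with a few observations:
\[
\min_x\{\|x\|_0:Ax=y\},\qquad \min_X\{\operatorname{rank}X:X_{ij}=M_{ij},\ (i,j)\in\Omega\}.
\]
The usual relaxations are the $\ell_1$-norm and the nuclear norm $\|X\|_*=\sum_i\sigma_i(X)$. They shrink large and small components alike, and concave penalties are used to reduce this bias. For a linear map $\cA$ and an unknown $M\in\mathbb{R}^{n_1\times n_2}$ of rank $r$, Cui and Fan \cite{CF} proposed the augmented model
\begin{equation}\label{model}
\min_X\{F(X):\cA X=\cA M\},\qquad F(X)=\sum_if(\sigma_i(X)),
\end{equation}
and its vector analogue, with
\begin{equation}\label{pen}
f(t)=t+\beta\,\frac{\alpha t}{1+\alpha t},\qquad \alpha,\beta>0.
\end{equation}
Their recovery theorem \cite[Theorems 3.2 and 3.6]{CF} says that $M$ is the unique global minimizer if $\alpha\beta\le1/20$ and the restricted isometry constant satisfies $\delta_{2r}\le0.4663$.

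The constants in this theorem can be improved with known results. The sharp condition for the convex problem is $\delta_{2r}<1/\sqrt2$ \cite{CZ}, and uniform recovery passes from the convex penalty to concave ones \cite{GN,YS}. Two larger gaps remain. First, the algorithm of \cite{CF} is only claimed to reach a critical point, and the theorem says nothing about such points. Second, the theorem does not apply to MC, where $\cA$ is the projection $\PO$ onto the observed entries. Indeed, an unobserved position gives a rank-one matrix in the null space.

For MC by the nuclear norm, the theory started in \cite{CR,CT} has reached the optimal sample size $O(\mu rn\log n)$ \cite{Ha,Yan}. Less is known for nonconvex spectral penalties. Gui and Gu \cite{GG} treat global solutions under an entrywise constraint and a bound on the concavity, and their MC error bound does not vanish with the noise. The stationary point theory of \cite{LW} requires restricted strong convexity. The papers \cite{SM,Wen} analyse particular proximal algorithms. For a different model, the factorized one, spurious local minima are excluded in \cite{GLM,CL} by adding a penalty on large rows; the bound in \cite{CL} is quadratic in $\mu r$ and in the condition number. McRae \cite[Remark 1.8]{Mc} identifies incoherence of the critical points as the obstacle to treating MC in his analysis of that model.

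This paper closes both gaps for \eqref{model}. We allow any penalty with
\begin{equation}\label{class}
f\in C^1[0,\infty),\qquad f(0)=0,\qquad 1\le f'\le\kappa .
\end{equation}
No bound on $f''$ is imposed. The penalty \eqref{pen} has $\kappa=1+\alpha\beta$. Let $M$ be an $n\times n$ matrix with incoherence $\mu$ and condition number $\chi$, and observe each entry independently with probability $p$. Our main result, Theorem \ref{main}, shows that with high probability $M$ is the \emph{only critical point} of \eqref{model} as soon as $np$ exceeds a constant times any one of
\[
\mu r\,(\kappa^3\chi\log^2n+\kappa^2\log^4n),\qquad
\frac{\mu r\log^4n}{(2-\kappa)^2}\ \ (\text{if }\kappa<2),\qquad
\kappa^4\mu^2r^2\log^2n .
\]
Theorem \ref{lower} shows that the power $\kappa^3$ is necessary. To our knowledge, these are the first exact completion guarantees that cover all critical points of a nonconvex spectral penalty. The key observation is that the Lagrange multiplier and the error have disjoint supports. This forces a critical point to be incoherent outside a set of rows and columns that carries only a small part of the error.

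In Sect.~2 we describe the critical points and relate them to the algorithm of \cite{CF}. Sect.~3 gives the recovery guarantees, first under RIP and then for MC. Sect.~4 constructs the spurious local minimizers, and Sect.~5 concludes.

\section{Critical Points and Convergence Analysis}

We write $\|Y\|$ for the operator norm, $\|Y\|_\infty$ for the largest absolute entry, and $Y_i$ for the $i$th row. The letter $C$ denotes absolute constants that may change from line to line. We put $N=n_1+n_2$ and fix a compact singular value decomposition (SVD) $M=U\Sigma V^T$.

As in \cite{CF}, split $F=f'(0)\|\cdot\|_*+\Psi$. If $X=\sum_i\sigma_iu_iv_i^T$ is a compact SVD, then $\Psi$ is differentiable at $X$ with $\nabla\Psi(X)=\sum_i(f'(\sigma_i)-f'(0))u_iv_i^T$ \cite{LS}. Thus $\partial F(X)$ consists of the matrices
\begin{equation}\label{sub}
G=\sum_if'(\sigma_i)u_iv_i^T+Z,\qquad X^TZ=0,\quad XZ^T=0,\quad \|Z\|\le f'(0).
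\end{equation}

\begin{defn}
A feasible $X$ is a \emph{critical point} of \eqref{model} if some $G\in\partial F(X)$ is orthogonal to the null space of $\cA$. For $\cA=\PO$, this means that $G$ is supported on $\Omega$.
\end{defn}

Every local minimizer is critical. Since $F\ge\|\cdot\|_*$, a global minimizer exists. Hence, if no point other than $M$ is critical, then $M$ is the only local minimizer and is the global one.

The \emph{dilation} of $Y\in\mathbb{R}^{n_1\times n_2}$ is the symmetric $N\times N$ matrix $\bar Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. For a symmetric matrix $Y$, let $|Y|=(Y^2)^{1/2}$.

\begin{defn}
A pair $(X,G)$ is \emph{admissible} if $G$ is supported on $\Omega$ and
\begin{equation}\label{adm}
\|G\|\le\kappa,\qquad \bar G\bar X=\bar X\bar G\succeq|\bar X| .
\end{equation}
We say that $\Omega$ is \emph{$\kappa$-exact} for $M$ if $X=M$ for every admissible pair with $\PO X=\PO M$.
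\end{defn}

By \eqref{class} and \eqref{sub}, a critical point for $\cA=\PO$ and its multiplier form an admissible pair. So $\kappa$-exactness excludes spurious critical points for all penalties \eqref{class} at once.

It also controls the cost function used for computation in \cite{CF}. For the penalty \eqref{pen}, with $\kappa=1+\alpha\beta$ and noisy data $\PO\widetilde M$, this function is
\[
\varepsilon(X,W)=\tfrac12\|\PO(X-\widetilde M)\|_F^2+\lambda\kappa\|W\|_*+\lambda\Psi(X)+\tfrac\rho2\|X-W\|_F^2 .
\]
Theorem 2.1 of \cite{CF} asserts that a subsequence of the alternating scheme converges to some critical point of $\varepsilon$. The next statement locates all such points.

\begin{prop}\label{conv}
Let $\Omega$ be $\kappa$-exact for $M$. As $\lambda\to0$, $\lambda/\rho\to0$ and $\widetilde M\to M$, all critical points of $\varepsilon$ converge to $(M,M)$.
\end{prop}

\begin{proof}
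At a critical point, $W$ is obtained by soft-thresholding the singular values of $X$ at $\tau=\lambda\kappa/\rho$, and
\[
G:=\lambda^{-1}\PO(\widetilde M-X)=\nabla\Psi(X)+\rho\lambda^{-1}(X-W)=\sum_ig_iu_iv_i^T,
\]
where $g_i=f'(\sigma_i)-\kappa+\kappa\min\{1,\sigma_i/\tau\}$. We have $|g_i|\le\kappa$, and $g_i\ge1$ if $\sigma_i>\tau$. Hence $(W,G)$ is admissible. Also $\ip GX=\ip G{\widetilde M}-\lambda\|G\|_F^2$ and $\|X-W\|\le\tau$, so
\[
\|W\|_*\le\ip GW\le\kappa\|\widetilde M\|_*+\kappa N\tau .
\]
Thus $(X,W,G)$ stays bounded. At any limit point, $X=W$, $\PO X=\PO M$, and $(X,G)$ is admissible because \eqref{adm} is a closed condition. Therefore $X=W=M$ there.
\end{proof}

\section{Recovery Guarantees}

We first extend the RIP theorem of \cite{CF} to critical points, which needs only known tools. We then prove two null-space estimates for entry sampling and deduce the main theorem.

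\subsection{Recovery Guarantees for Compressed Sensing and Matrix Sensing}

\begin{defn}
The constant $\delta_s$ is the least $\delta\ge0$ such that $\big|\|\cA Y\|_2^2-\|Y\|_F^2\big|\le\delta\|Y\|_F^2$ for all $Y$ of rank at most $s$. For vectors, rank is replaced by sparsity.
\end{defn}

\begin{thm}[RIP condition for critical points]\label{rip}
Let $f$ satisfy \eqref{class}. If $\delta_{2r}<1/\sqrt{1+\kappa^2}$, then $M$ is the only critical point of \eqref{model}. The same holds for $r$-sparse vectors and the penalty $\sum_if(|x_i|)$.
\end{thm}

\begin{proof}
Let $X=M+H$ be critical with $H\ne0$, and let $G$ be its multiplier \eqref{sub}. Write $H=H'+H''$, where $H'$ consists of the first $r$ terms of the SVD. The matrix $G_0=\sum_iu_iv_i^T+Z/\kappa$ is a subgradient of the nuclear norm at $X$. Mirsky's inequality $\|M+H\|_*\ge\sum_i|\sigma_i(M)-\sigma_i(H)|$ gives
\[
\ip{G_0}H\ge\|X\|_*-\|M\|_*\ge\|H''\|_*-\|H'\|_* .
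\]
The remainder $G_1=G-G_0$ satisfies $\|G_1\|\le\kappa-1$ and $XG_1^T\succeq0$. Therefore
\[
\ip{G_1}H=\tr\big((\Id-UU^T)XG_1^T\big)+\ip{G_1}{UU^TH}\ge-(\kappa-1)\|H'\|_* .
\]
Since $\ip GH=0$, we obtain $\|H''\|_*\le\kappa\|H'\|_*$.

We now follow Cai and Zhang. By \cite[Lemma 1.1]{CZ}, a vector $v$ with $\|v\|_\infty\le a$ and $\|v\|_1\le ra$ is a convex combination of $r$-sparse vectors that are supported in $\operatorname{supp}v$ and bounded entrywise by $a$. Apply this to the singular values of $H''$ with $a=\kappa\|H'\|_*/r$. Then $H''=\mathbb ER$ for a random $R$ with $\operatorname{rank}R\le r$, $\ip R{H'}=0$ and $\|R\|_F\le\kappa\|H'\|_F$. Since $\cA H=0$,
\[
\mathbb E\|\cA((c+1)H'+R)\|_2^2=\mathbb E\|\cA((c-1)H'-R)\|_2^2\qquad(c>0).
\]
Applying RIP on both sides gives $2c\le\delta_{2r}(c^2+1+\kappa^2)$. This is false for $c=\sqrt{1+\kappa^2}$. For vectors, use the same argument with diagonal matrices.
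\end{proof}

\begin{rmk}
For $\alpha\beta\le1/20$ it suffices that $\delta_{2r}<20/29=0.689\ldots$, compared with $0.4663$ for global minimizers in \cite{CF}.
\end{rmk}

\subsection{Null-Space Properties of Entry Sampling}

From now on, $M\neq0$ is fixed and each position belongs to $\Omega$ independently with probability $p$. Let $\chi=\sigma_1(M)/\sigma_r(M)$, and let $\theta$ be the largest Euclidean norm of a row of $U$ or $V$. For $n\times n$ matrices, the usual incoherence parameter is defined by $\theta^2=\mu r/n$.

In the rest of Sect.~3 we replace all $n_1\times n_2$ matrices by their dilations and omit the bars. Let $\cN$ be the space of dilations of the matrices that vanish on $\Omega$. Put
\[
\Pi=\operatorname{diag}(UU^T,VV^T),\qquad P=\Id-\Pi .
\]
Then $\Pi$ is the projection onto the range of $M$, and $\|\Pi e_i\|_2\le\theta$ for all $i$.

\begin{defn}
A \emph{splitting} of a symmetric $N\times N$ matrix $H$ is a triple $(A,K,D)$ with
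\[
H=A+A^T+K,\qquad A=A\Pi,\qquad -D\preceq K\preceq D .
\]
For $S\subset[N]$, the matrix $H^S$ is obtained from $H$ by setting the rows and columns in $S$ to zero.
\end{defn}

In a splitting, $K=D^{1/2}RD^{1/2}$ with $\|R\|\le1$. Hence there are vectors $x_i,y_i$ such that
\begin{equation}\label{gram}
K_{ij}=\ip{x_i}{y_j},\qquad\|x_i\|_2^2,\ \|y_i\|_2^2\le D_{ii}.
\end{equation}
Since $|A_{ij}|\le\theta\|A_i\|_2$, it follows that
\begin{equation}\label{z}
|H_{ij}|\le\tfrac12(z_i+z_j),\qquad z_i:=D_{ii}+2\theta\|A_i\|_2 .
\end{equation}

The next lemma is proved by covering. The use of Grothendieck's inequality in MC comes from \cite{SS}, and the sampling step is Maurey's empirical method. The product of the largest diagonal entry and the trace appears as a complexity measure in \cite{HKS}.

\begin{lem}\label{corner}
With probability at least $1-N^{-10}$, for every $H\in\cN$, every splitting of $H$ and every $S\subset[N]$,
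\[
p\|H^S\|_F^2\le CB\log^2N,\qquad
B:=\theta^2\sum_{i\notin S}\|A_i\|_2^2+\Big(\max_{i\notin S}D_{ii}\Big)\tr D+|S|\,\|H^S\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Write $\tau=\max_{i\notin S}D_{ii}$, with $\tau=0$ if $S=[N]$. For an integer $1\le k\le N^2$, let $\mathcal H_k$ be the set of all $H^S$, where $H$ is any symmetric matrix having a splitting with
\[
|S|\le k,\qquad\theta^2\sum_{i\notin S}\|A_i\|_2^2\le k,\qquad\tau\tr D\le k .
\]
This set does not depend on $\Omega$. We claim that it has a $\frac13$-net in $\|\cdot\|_\infty$ of size at most $N^{Ck}$. There are at most $(N+1)^k$ choices of $S$, so we may fix $S$.

\emph{Covering $A$.} The rows of $A$ in $S$ do not affect $(A+A^T)^S$, so we may assume $\|A\|_F\le\sqrt k/\theta$. The dual Sudakov inequality \cite{PT} says that, for a seminorm $\nu$ and a standard Gaussian vector $g$, a Euclidean ball of radius $a$ is covered by $\exp(Ca^2(\mathbb E\nu(g))^2/\epsilon^2)$ balls of $\nu$-radius $\epsilon$. For $\nu(A)=\|A\Pi\|_\infty$ we have $\mathbb E\nu(g)\le C\theta\sqrt{\log N}$. Taking $\epsilon=1/12$ gives a $\frac16$-net of size $N^{Ck}$ for $(A+A^T)^S$.

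\emph{Covering $K$.} Call $i\notin S$ active if $\tau D_{ii}>1/36$. By \eqref{gram}, entries of $K^S$ with an inactive index are at most $1/6$ in absolute value, and we approximate them by zero. There are at most $36k$ active indices. They satisfy $1/(36N)<D_{ii}\le N$, because $\tau^2\le k\le N^2$. Group them into the nonempty sets
\[
I_\ell=\{i\text{ active}:2^{\ell-1}<D_{ii}\le2^\ell\}.
\]
At most $N^{Ck}$ families $(I_\ell)$ can occur, and each satisfies
\begin{equation}\label{levels}
\Big(\sum_\ell2^\ell|I_\ell|\Big)\Big(\sum_\ell2^\ell\Big)\le(2\tr D)(4\tau)\le8k .
\end{equation}
Fix a family and a block $I_\ell\times I_{\ell'}$, and put $\gamma=2^{(\ell+\ell')/2}$. If $\gamma\le1/6$, approximate the block by zero. Otherwise we use Grothendieck's inequality in the following form: a matrix of inner products of vectors of norm at most one lies in twice the convex hull of the rank-one sign matrices. By \eqref{gram}, the block is $2\gamma$ times the mean of a random rank-one sign matrix. By Hoeffding's inequality and a union bound over the entries, some empirical mean of $m=\lceil C\gamma^2\log N\rceil$ samples approximates the block within $1/6$. There are at most $2^{m(|I_\ell|+|I_{\ell'}|)}$ such means. The logarithm of the number of choices for all blocks is therefore at most
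\[
C\log N\sum_{\ell,\ell'}2^{\ell+\ell'}(|I_\ell|+|I_{\ell'}|)\le Ck\log N,
\]
by \eqref{levels}. This proves the claim.

\emph{Counting large entries.} For a net element $Y$, let $\Lambda(Y)$ be the set of positions in its upper right $n_1\times n_2$ block where $|Y_{ij}|>1/2$. This set misses $\Omega$ with probability at most $e^{-p|\Lambda(Y)|}$. Take a union bound over all $k$ and all net elements. With probability at least $1-N^{-10}$, every set $\Lambda(Y)$ from the $k$th net that misses $\Omega$ has at most $Ckp^{-1}\log N$ elements. We work on this event.

Let $H\in\cN$ with $H^S\ne0$. By \eqref{z}, $\|H^S\|_\infty\le3\sqrt B$. For $0<a\le\|H^S\|_\infty$, put $k=\lceil B/a^2\rceil\le10B/a^2$. If $k\le N^2$, then $H^S/a\in\mathcal H_k$. A net element $Y$ within $1/3$ of it has $\Lambda(Y)\cap\Omega=\emptyset$, and $\Lambda(Y)$ contains every upper right position with $|H^S_{ij}|\ge a$. Thus
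\[
\#\{(i,j):|H^S_{ij}|\ge a\}\le\frac{CB\log N}{pa^2}.
\]
This bound is trivial if $k>N^2$ or $a>\|H^S\|_\infty$. Using also the bound $N^2$, we get
\[
\|H^S\|_F^2\le\int_0^{\sqrt B/N}2aN^2\,da+\int_{\sqrt B/N}^{3\sqrt B}\frac{CB\log N}{pa}\,da\le\frac{CB\log^2N}p.\qedhere
\]
\end{proof}

For symmetric $H$, define the norm
\[
\|H\|_\diamond=\min\Big\{\sum_i\|Y_i\|_2:H=Y+Y^T\Big\}.
\]
Expanding $Y$ by rows gives $\|\Pi Y\|_*\le\theta\sum_i\|Y_i\|_2$. Consequently, for symmetric $Z$,
\begin{equation}\label{dual}
\|\Pi H\Pi\|_*\le2\theta\|H\|_\diamond,\qquad|\ip ZH|\le2\|H\|_\diamond\max_i\|Z_i\|_2 .
\end{equation}

\begin{lem}[null-space property]\label{nsp}
Let $p\ge C_1\theta^2\log^4N$, where $C_1$ is a sufficiently large absolute constant. On the event of Lemma \ref{corner}, every $H\in\cN$ satisfies
\[
\|H\|_\diamond\le Cp^{-1/2}\log^2N\,\|PHP\|_* .
\]
\end{lem}

\begin{proof}
Let $Y$ attain $h=\|H\|_\diamond$. Use the splitting
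\[
A=Y\Pi,\qquad K=PHP+\Pi YP+PY^T\Pi,\qquad D=|K| .
\]
The numbers $z_i$ of \eqref{z} have sum $z\le\|PHP\|_*+4\theta h$. Order the indices so that $z_1\ge z_2\ge\cdots$. If $S=\{1,\dots,s-1\}$, then $z_i\le z/s$ outside $S$. Each of the three terms of $B$ is then at most $z^2/s$, so
\[
\sqrt s\,\|H^S\|_F\le Cp^{-1/2}z\log N .
\]
Let $Y'$ be the strictly upper triangular part of $H$ in this ordering. Since $H$ has zero diagonal, $H=Y'+Y'^T$. By the Cauchy--Schwarz inequality, $\sum_{s\le i<2s}\|Y'_i\|_2\le\sqrt s\,\|H^S\|_F$. Summing over $s=1,2,4,\dots$ gives
\[
h\le Cp^{-1/2}\log^2N\,(\|PHP\|_*+4\theta h).
\]
For $C_1$ large, the term containing $h$ on the right is at most $h/2$.
\end{proof}

\subsection{Recovery Guarantees for Matrix Completion}

\begin{thm}[sampling condition for critical points]\label{main}
There is an absolute constant $C_0$ with the following property. Let $\kappa\ge1$, and assume one of the conditions
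\begin{enumerate}
\item[(a)] $p\ge C_0\theta^2(\kappa^3\chi\log^2N+\kappa^2\log^4N)$;
\item[(b)] $\kappa<2$ and $p\ge C_0(2-\kappa)^{-2}\theta^2\log^4N$;
\item[(c)] $p\ge C_0\kappa^4N\theta^4\log^2N$.
\end{enumerate}
Then $\Omega$ is $\kappa$-exact for $M$ with probability at least $1-3N^{-10}$. On this event, for every $f$ satisfying \eqref{class}, the matrix $M$ is the only critical point, the only local minimizer and the global minimizer of \eqref{model} with $\cA=\PO$.
\end{thm}

\begin{proof}
We work on the event of Lemma \ref{corner}. Let $(X,G)$ be admissible with $H=X-M\in\cN$. The symmetric matrices $G$ and $H$ have disjoint supports, so
\begin{equation}\label{diag}
(GH)_{ii}=(HG)_{ii}=0\quad\text{for every }i .
\end{equation}
Put $E=\tr(PXG)$. From $PX=PH$, \eqref{adm} and \eqref{diag},
\begin{equation}\label{E}
\|PHP\|_*\le\tr(P|X|)\le E=-\tr(\Pi HG).
\end{equation}
We may multiply $M$ and $X$ by a common positive constant without changing the hypotheses.

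\medskip\noindent\textbf{Case (a).} Normalize $\|M\|=1$. Let $X^\flat$ be obtained from $X$ by clipping its eigenvalues to $[-2,2]$, and put
\[
X^\sharp=X-X^\flat,\qquad L=X^\flat-M,\qquad Q=\|L\|_F^2+\|X^\sharp\|_* .
\]
Then $H=L+X^\sharp$, $\|L\|\le3$ and $|X|=|X^\flat|+|X^\sharp|$. It suffices to prove $Q=0$. Since $\ip{X^\flat}{X^\sharp}=2\|X^\sharp\|_*$ and $\|M\|=1$,
\begin{equation}\label{Q}
\ip LH\ge Q .
\end{equation}

\emph{Step 1: a bound for $E$.} The matrix $G$ commutes with $X$, hence with $X^\flat$. So $PGM=P(GM-MG)=P(LG-GL)$, and
\begin{equation}\label{comm}
\|PGM\|_F\le2\kappa\|L\|_F,\qquad\|PG\Pi\|_F\le2\kappa\chi\|L\|_F .
\end{equation}
By \eqref{dual}, Lemma \ref{nsp}, \eqref{E} and the second term in (a), we have $\kappa\|\Pi H\Pi\|_*\le E/2$. Therefore
\[
E=-\ip G{\Pi H\Pi}-\ip{PG\Pi}{L+X^\sharp}\le E/2+2\kappa\chi\|L\|_F^2+\kappa\|X^\sharp\|_* ,
\]
which gives $E\le4\kappa\chi Q$.

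\emph{Step 2: incoherence outside a small set.} Let $b_i$ be the norm of the $i$th row of $PGM$. By \eqref{adm}, \eqref{diag} and $M=M\Pi$,
\[
|X|_{ii}\le(GX)_{ii}=(GM)_{ii}=(PGM\Pi)_{ii}+(\Pi GM\Pi)_{ii}\le\theta b_i+\kappa\theta^2 .
\]
Let $T=10^4$ and $S=\{i:b_i>T\kappa^2\theta\}$. By \eqref{comm}, $\sum_{i\in S}\theta b_i\le\sum_ib_i^2/(T\kappa^2)\le4Q/T$. Hence
\begin{equation}\label{heavy}
\sum_{i\in S}|X|_{ii}\le\frac{8Q}T,\qquad|S|\kappa^2\theta^2\le\frac{4Q}{T^2},\qquad|X|_{ii}\le2T\kappa^2\theta^2\quad(i\notin S).
\end{equation}

\emph{Step 3: the set $S$ carries little of the error.} Let $\Delta$ be the diagonal projection onto $S$, so that $L-L^S=\Delta L+L\Delta-\Delta L\Delta$. We have $(X^\flat)^2\preceq2|X|$ and $\|M_i\|_2\le\theta$. Thus \eqref{heavy} gives
\[
\ip{L-L^S}L\le2\|\Delta L\|_F^2\le4\sum_{i\in S}(2|X|_{ii}+\theta^2)\le80Q/T
\]
and
\[
\ip{L-L^S}{X^\sharp}\le9\|\Delta X^\sharp\|_*\le9\sqrt{\tr(\Delta|X^\sharp|)\,\tr|X^\sharp|}\le9\sqrt{8/T}\,Q .
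\]
The two bounds add up to at most $Q/2$. By \eqref{Q},
\[
Q/2\le\ip{L^S}H=\ip L{H^S}\le\sqrt Q\,\|H^S\|_F,
\]
so $Q\le4\|H^S\|_F^2$.

\emph{Step 4: the remaining entries.} Use the splitting
\[
A=(\Id-\Pi/2)L\Pi,\qquad K=PX^\flat P+X^\sharp,\qquad D=P|X^\flat|P+|X^\sharp| .
\]
Here $\|A\|_F^2\le Q$, and $\tr D\le E+Q\le5\kappa\chi Q$ by Step 1. For $i,j\notin S$, write $Pe_i=e_i-\Pi e_i$ and use \eqref{heavy} to get
\[
D_{ii}\le2|X|_{ii}+4\theta^2\le C\kappa^2\theta^2,\qquad|H_{ij}|\le\sqrt{|X|_{ii}|X|_{jj}}+\theta^2\le C\kappa^2\theta^2 .
\]
Together with the bound on $|S|$ in \eqref{heavy}, this gives $B\le C\kappa^3\chi\theta^2Q$. By Step 3 and Lemma \ref{corner},
\[
pQ\le C\kappa^3\chi\theta^2Q\log^2N .
\]
The first term in (a) now forces $Q=0$.

\medskip\noindent\textbf{Case (b).} We have $H=\Pi H\Pi+PX+XP-PHP$. By \eqref{E},
\[
0=\ip GH\ge2E-\kappa\|PHP\|_*-\kappa\|\Pi H\Pi\|_*\ge(2-\kappa)\|PHP\|_*-\kappa\|\Pi H\Pi\|_* .
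\]
By \eqref{dual}, Lemma \ref{nsp} and (b), $\kappa\|\Pi H\Pi\|_*\le\frac12(2-\kappa)\|PHP\|_*$. So $PHP=0$, and Lemma \ref{nsp} gives $H=0$.

\medskip\noindent\textbf{Case (c).} Put $\epsilon=1/100$, and note that $2r=\tr\Pi\le N\theta^2$. Let $\Xi$ be the dilation of the matrix with entries $p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. For $N\times N$ matrices with zero diagonal blocks, let $\ip Y{Y'}_\Omega$ be $p^{-1}$ times the sum of $Y_{ij}Y'_{ij}$ over the observed positions of both off-diagonal blocks. Under (c), each of the following standard estimates holds with probability at least $1-N^{-10}$:
\begin{gather}
|\ip Y{Y'}_\Omega-\ip Y{Y'}|\le\epsilon\|Y\|_F\|Y'\|_F\quad\text{whenever }PYP=PY'P=0,\label{tan}\\
\|\Xi\|\le C\sqrt{p^{-1}N\log N}.\label{spec}
\end{gather}
The first is the tangent space isometry of \cite[Theorem 4.1]{CR}, applied to the two blocks. Both follow from the matrix Bernstein inequality \cite{Tr}. The bound on the summands and the variance parameter are $2\theta^2/p$ for \eqref{tan}, and they are $1/p$ and $N/p$ for \eqref{spec}.

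Suppose $H\ne0$, and normalize $\|H\|_F=1$. Use the splitting
\[
A=(\Id-\Pi/2)H\Pi,\qquad K=PXP,\qquad D=P|X|P .
\]
The matrices $A$ and $K$ have zero diagonal blocks, and $\|A\|_F\le1$. Moreover $\|D\|\le\|XP\|=\|HP\|\le1$, and $\tr D\le\kappa\sqrt{2r}\le\kappa N\theta^2$ by \eqref{E}. By \eqref{adm} and \eqref{diag},
\[
D_{ii}\le(PHGP)_{ii}=-(\Pi HG)_{ii}-(PHG\Pi)_{ii}\le\theta\|HGe_i\|_2+\theta\|(PHG)_i\|_2 .
\]
Hence $\sum_iD_{ii}^2\le4\kappa^2\theta^2$, and the numbers in \eqref{z} satisfy $\sum_iz_i^2\le16\kappa^2\theta^2$.

Let $T=16/\epsilon^2$ and $S=\{i:z_i>T\kappa^2\theta^2\}$, and again let $\Delta$ project onto $S$. Then $\sum_{i\in S}z_i\le\epsilon^2$ and $|S|\kappa^2\theta^2\le16/T^2$. It follows that
\[
\|\Delta K\|_F\le\|\Delta D^{1/2}\|_F\le\epsilon,\qquad\|\Delta A^T\|_F\le\|\Delta\Pi\|_F\le\epsilon .
\]
By \eqref{z} we also have $B\le C\kappa^3N\theta^4$, so Lemma \ref{corner} and (c) give $\|H^S\|_F\le\epsilon$. Since $1\le\|H^S\|_F+\sqrt2\|\Delta H\|_F$, we conclude that $\|\Delta A\|_F\ge1/2$.

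As in \cite[Lemma 4.4]{CL}, write $K_{ij}^2=\ip{x_i\otimes x_i}{y_j\otimes y_j}$, using \eqref{gram}. By \eqref{spec} and (c),
\[
\ip{\Delta K}{\Delta K}_\Omega=\|\Delta K\|_F^2+\sum_{i\in S}\sum_j\Xi_{ij}K_{ij}^2\le\epsilon^2+\|\Xi\|\sum_iD_{ii}^2\le2\epsilon^2 .
\]
Finally, $\ip{\Delta A}H_\Omega=0$ and $\|A+A^T\|_F=\|H-PHP\|_F\le1$. By \eqref{tan} and the Cauchy--Schwarz inequality,
\[
\tfrac14-2\epsilon\le\ip{\Delta A}{A+A^T}_\Omega=-\ip{\Delta A}{\Delta K}_\Omega\le\sqrt{2(1+\epsilon)}\,\epsilon .
\]
This contradiction proves $H=0$.
\end{proof}

\begin{rmk}
Case (b) covers the whole range $\alpha\beta\le1/20$ of \cite{CF} with $O(\mu rn\log^4n)$ entries, for every condition number. Order $\mu rn\log n$ entries are necessary for any method \cite{CT}. For $\kappa=1$ the logarithmic factor in \cite{Ha,Yan} is better than ours; the new content is the nonconvex case $\kappa>1$.
\end{rmk}

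\begin{rmk}
Let $f\in C^1[0,\infty)$ be any concave penalty with $f'(t_0)>0$, for example $\log(1+\alpha t)$. Dividing the multiplier by $f'(t_0)$ shows that Theorem \ref{main}, with $\kappa=f'(0)/f'(t_0)$, excludes all spurious critical points with $\|X\|\le t_0$.
\end{rmk}

\section{Sharpness of the Sampling Condition}

We return to undilated matrices. The all-ones matrix $\mathbf 1\mathbf 1^T\in\mathbb{R}^{n\times n}$ has $r=\mu=\chi=1$. Let $d=np\ge\log^{13}n$. By Theorem \ref{main}(a), with high probability no positive multiple of $\mathbf 1\mathbf 1^T$ has a spurious critical point when $1+\alpha\beta\le c(d/\log^2n)^{1/3}$, for an absolute constant $c>0$. The next theorem matches this up to the factor $\log^{2/3}n$.

\begin{thm}[spurious local minimizers]\label{lower}
Let $\log^{13}n\le d=np\le n^{1/4}$. With probability tending to one as $n\to\infty$, the following holds. Whenever $\alpha\beta\ge84d^{1/3}$, the completion problem \eqref{model}--\eqref{pen} for
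\[
M=\frac{\beta}{12d^{2/3}}\,\mathbf 1\mathbf 1^T
\]
has a local minimizer $X$ with $F(X)>F(M)$.
\end{thm}

\begin{proof}
Put $t=d^{1/3}$. After dividing the matrices and the objective by $\beta/(12t^2)$, we have $M=\mathbf 1\mathbf 1^T$ and
\[
F(X)=\|X\|_*+\sum_i\psi(\sigma_i(X)),\qquad\psi(\sigma)=\frac{\alpha\beta\sigma}{1+\alpha\beta\sigma/(12t^2)} .
\]
The function $\psi$ is increasing, and
\begin{equation}\label{psi}
\psi\le12t^2,\qquad\psi(t/7)\ge6t^2,\qquad\psi(d/2)=(12-o(1))t^2 .
\end{equation}
All error terms below are uniform in $\alpha$ and $\beta$.

\emph{The sample.} Let $(1,j_0)$ be the first observed position in row $1$. Let $J$ be the set of the other observed columns in that row, and $I$ the set of the other observed rows in column $j_0$. With probability $1-o(1)$, the index $j_0$ exists and $|I|,|J|=(1+o(1))d$. Given this row and column, $I\times J$ contains an observation with probability $O(d^3/n)=o(1)$. We assume that it contains none and that Lemma \ref{nsp} applies. Put $q=\sqrt{|I||J|}=(1+o(1))t^3$.

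Let $(I_1,I_2,I_3)=([n],I,\{1\})$ and $(J_1,J_2,J_3)=([n],J,\{j_0\})$. For a feasible $X$, let $Y_{kl}$ be its average over $I_k\times J_l$. Three of these blocks are fully observed, so we can write
\[
Y=\begin{pmatrix}Y_{11}&Y_{12}&y\\Y_{21}&b&1\\x&1&1\end{pmatrix},\qquad
\mathcal R=\{X\text{ feasible}:\ b\le0,\ x+y\le-t/3\}.
\]
We will show that a minimizer of $F$ on $\mathcal R$ satisfies both inequalities strictly.

\emph{A point of $\mathcal R$.} Let $X^\circ$ equal $-t$ at the unobserved positions of row $1$ and column $j_0$, equal $-2/(t-1)$ on $I\times J$, and equal $1$ elsewhere. For large $n$ it lies in $\mathcal R$. A check of the entries gives
\[
X^\circ=\big(\mathbf 1-(t+1)e_1\big)\big(\mathbf 1-(t+1)e_{j_0}\big)^T-\frac{t+1}{t-1}\big(\mathbf 1_I-(t-1)e_1\big)\big(\mathbf 1_J-(t-1)e_{j_0}\big)^T .
\]
The two rank-one terms have norms $n-1+t^2$ and $q+(3+o(1))t^2$. Since $F$ is coercive, it has a minimizer $X$ on the closed set $\mathcal R$. By \eqref{psi},
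\begin{equation}\label{up}
F(X)\le F(X^\circ)\le n+q+(28+o(1))t^2 .
\end{equation}

\emph{The averages of $X$.} Let $u=\mathbf 1/\sqrt n$ and $K=(\Id-uu^T)X(\Id-uu^T)$. Put $\eta=d^{-1/2}\log^2n$, which is $o(1/t)$. Apply Lemma \ref{nsp} and the second inequality of \eqref{dual} to the dilations of $\mathbf 1_{I_k}\mathbf 1^T$ and $\mathbf 1\mathbf 1_{J_l}^T$. This gives
\[
|Y_{k1}-1|\le C\eta\|K\|_*/|I_k|,\qquad|Y_{1l}-1|\le C\eta\|K\|_*/|J_l| .
\]
In particular, $\|X\|_*\ge u^TXu+\|K\|_*\ge n+(1-C\eta)\|K\|_*$. By \eqref{up}, $\|K\|_*\le2d$, and therefore
\begin{equation}\label{avg}
nY_{11}=n+o(t^2),\qquad Y_{12},Y_{21}=1+o(1/t),\qquad x,y=o(t^2).
\end{equation}
Since $b\le0$, we have
\[
\|K\|_*\ge|\mathbf 1_I^TK\mathbf 1_J|/q=q\,|b-Y_{12}-Y_{21}+Y_{11}|\ge q(1+|b|)-o(t^2).
\]
Hence
\begin{equation}\label{low}
\|X\|_*\ge n+q+q|b|-o(t^2).
\end{equation}
Comparison with \eqref{up} shows $b=O(1/t)$.

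\emph{The singular values of $X$.} Let $\mathcal U$ and $\mathcal V$ be the $n\times3$ matrices with columns $\mathbf 1_{I_k}/\sqrt{|I_k|}$ and $\mathbf 1_{J_l}/\sqrt{|J_l|}$. Both have norm $1+o(1)$, and $\mathcal U^TX\mathcal V$ has entries $\sqrt{|I_k||J_l|}\,Y_{kl}$. Its three leading minors and \eqref{avg} give, for $\sigma_i=\sigma_i(X)$,
\[
\sigma_1\ge n-o(t^2),\qquad\sigma_1\sigma_2\ge(1-o(1))nq,\qquad\sigma_1\sigma_2\sigma_3\ge(1-o(1))nq\,|\det Y| .
\]
Also $\sigma_1+\sigma_2\le n+q+O(t^2)$ by \eqref{up}. It follows that
\[
\sigma_1=(1+o(1))n,\qquad\sigma_2=(1+o(1))q,\qquad\sigma_3\ge(1-o(1))|\det Y| .
\]
So $\psi(\sigma_1)+\psi(\sigma_2)=(24-o(1))t^2$ by \eqref{psi}. Now \eqref{up} and \eqref{low} yield
\[
q|b|+\psi(\sigma_3)\le(4+o(1))t^2 .
\]
For large $n$ this implies $|b|\le6/t$ and, by \eqref{psi}, $\sigma_3<t/7$. Thus
\begin{equation}\label{det}
|\det Y|\le(1+o(1))\,t/7 .
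\end{equation}

\emph{The boundary is excluded.} By \eqref{avg},
\[
\det Y=Y_{11}(b-1)-Y_{12}(Y_{21}-x)+y(Y_{21}-bx)=x+y+|b|xy+o(t).
\]
If $b=0$, then $\det Y\le-t/3+o(t)$. If $x+y=-t/3$, then $xy\le t^2/36$, and $\det Y\le-t/6+o(t)$. Both contradict \eqref{det}. Hence $\mathcal R$ contains all feasible matrices near $X$, and $X$ is a local minimizer of \eqref{model}. By \eqref{low}, $F(X)\ge n+q-o(t^2)>n+12t^2\ge F(M)$.
\end{proof}

\begin{rmk}
Pad $M$ and $X$ with zero rows and columns. The padded $X$ is still a local minimizer, because passing to a submatrix does not increase $F$. Since $d=p/\theta^2$, the product $\kappa^3\theta^2$ in Theorem \ref{main}(a) is also needed for these more coherent matrices.
\end{rmk}

\section{Conclusions}

We have extended the recovery theorem of \cite{CF} from global minimizers to all critical points, from RIP operators to random entry sampling, and from $\alpha\beta\le1/20$ to all parameters. For fixed $\alpha\beta$ and bounded condition number, the sample size is optimal up to logarithms. Its cubic dependence on $\alpha\beta$ cannot be improved in general.

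Some questions remain open. We do not know whether the factor $\chi$ in Theorem \ref{main}(a) can be removed for $\kappa\ge2$ while keeping the linear dependence on $\mu r$. The lower bound is proved only for sparse samples. Finally, Proposition \ref{conv} gives stability under noise but no rate.

\end{document}
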